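# Multi-Server PIR with Coded Side Information Excluding the Demand: Large-Field Capacity and a Fixed-Field Separation from Uncoded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval from $N\ge2$ non-colluding servers, each storing the same $K$ messages. The user holds one $\mathbb F_q$-linear combination of $M$ messages other than the demand, and only the demand index must be hidden. Kazemi, Karimi, Heidarzadeh and Sprintson stated that the server-symmetric capacity is $(1+1/N+\dots+1/N^{\lceil K/(M+1)\rceil-1})^{-1}$. Measuring rate by the expected download, we show that over every field this expression is the capacity if and only if $M+1$ divides $K$.

Our benchmark is the rate $\mathrm C^*$ that Wang, Heidarzadeh and Sprintson achieve with $M$ uncoded messages as side information. We prove two further results. (i) The capacity with coded side information is at most $\mathrm C^*$. It equals $\mathrm C^*$ when $q=p^d\ge3$ with $p$ prime and $d\ge N-1$, and it tends to $\mathrm C^*$ as $q\to\infty$, also along the primes. (ii) For a fixed field and $K>2(M+1)$, the capacity equals $\mathrm C^*$ for all $N$ if and only if $K\equiv0$ or $1\pmod{M+1}$. For the other residues and all sufficiently large $N$, coded side information is strictly less useful than uncoded side information, even with nonlinear protocols and arbitrarily long messages.

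## I. Introduction

Private Information Retrieval (PIR) lets a user fetch a message from replicated servers without telling any server which message is wanted. Sun and Jafar [1] found its capacity. Kadhe et al. [2] showed that the download decreases if the user already has $M$ messages whose identities the servers do not know. This is *PIR with Side Information (PIR-SI)*. In *PIR with Coded Side Information (PIR-CSI)*, the user has only one linear combination of these messages. With a single server and a demand outside the combination, the two problems have the same capacity [3].

Kazemi et al. [4, Theorem 1] stated the corresponding result for $N$ servers, with server-symmetric capacity

$$\Big(1+\frac1N+\dots+\frac1{N^{\lceil K/(M+1)\rceil-1}}\Big)^{-1}.\tag{1}$$

The same expression had been claimed as an upper bound for PIR-SI [5]. Wang, Heidarzadeh and Sprintson [6] refuted the PIR-SI bound with a protocol whose rate $\mathrm C^*$ exceeds (1) whenever $M+1\nmid K$. A matching converse is left open in [6] and in the later work [7].

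The protocol of [6] cancels sums of proper subsets of the side information messages, which a user holding one combination cannot form. This paper asks when such a user can nevertheless reach $\mathrm C^*$. The answer depends on the field. Lu and Jafar [8] found a dependence on the field in a related single-server problem, where the support of the combination must also be hidden.

### A. Main Contributions

We consider the model in which the demand is not in the combination (Model I of [4]). We determine the large-field capacity for all $N\ge2$, $K$ and $M$: it is $\mathrm C^*$. It is attained exactly over every field of size at least $3$ and degree at least $N-1$ over its prime field.

For a fixed field and $K>2(M+1)$, we determine exactly when the capacity is $\mathrm C^*$ for all $N$: this happens if and only if $K\equiv0,1\pmod{M+1}$. The "only if" part is our main converse. It applies to all protocols, and it separates PIR-CSI from PIR-SI. We also exceed (1) over every field whenever $M+1\nmid K$.

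Our protocols use the super-messages of [2]–[4], the randomized query structure of Tian, Sun and Chen [9], and the distribution of query sizes from [6]. The use of answers that are linear only over a subfield comes from [8]. We implement it with linearized polynomials, as in Gabidulin codes [10]. The basic entropy inequality in our converse is that of [1].

## II. Problem Formulation

Let $N\ge2$ and $1\le M\le K-1$, and let $q=p^d$ with $p$ prime. (Only prime $q$ is considered in [4].) Each of $N$ non-colluding servers stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F_q^\ell$. Put $L=\ell\log_2q$. For $v\in\mathbb F_q^K$, write $v\cdot X=\sum_jv_jX_j$. The *weight* of $v$ is the size of its support, and $e_j$ is the $j$th unit vector. We write $[K]=\{1,\dots,K\}$ and often omit the braces of singletons.

The user wants $X_W$ and knows $y$ and $Y=y\cdot X$. The pair $(W,y)$ is uniform among the pairs in which $y$ has weight $M$ and $y_W=0$. Throughout,

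$$S=\operatorname{supp}y,\qquad B=S\cup W,\qquad P=\langle y,e_W\rangle .$$

The user generates queries $Q_1,\dots,Q_N$ from $(W,y)$ and private randomness, all independent of the messages. Server $n$ returns $A_n$, a function of $Q_n$ and the messages.

***Recoverability condition:*** $X_W$ is determined by the answers, the queries and $(W,y,Y)$.

***$W$-privacy condition:*** $I(W;Q_n,A_n,X_1,\dots,X_K)=0$ for all $n$. Equivalently, each $Q_n$ is independent of $W$.

The *rate* of a protocol is $L/D$, where $D$ is the maximum, over the values of $(W,y)$, of the expected download $\sum_nH(A_n\mid Q_n)$. The *capacity* $\mathrm C(q)$ is the supremum of the rates over all $\ell$ and all protocols. Permuting the roles of the servers at random makes any protocol server-symmetric without changing its rate. So $\mathrm C(q)$ is also the server-symmetric capacity.

This measure of download is the one used in [6], and our converses refer to it. In [4] the download is written as $H(A_1,\dots,A_N)$, which is at most $D+H(Q_1,\dots,Q_N)$. Reusing the same queries on many message segments makes the last term negligible. Hence our lower bounds on the capacity also hold under that convention.

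## III. Main Results

Define

$$m=M+1,\qquad \gamma=K/m,\qquad g=\lceil\gamma\rceil,\qquad \rho=K-(g-1)m\in[m],$$

and

$$\mathsf r(x)=\frac{N-1}{N-1/x},\qquad \Gamma=\sum_{k=0}^{g-1}\binom{\gamma-1}{k}(N-1)^k,\qquad \mathrm C^*=\mathsf r(\Gamma).\tag{2}$$

The function $\mathsf r$ is decreasing, and (1) equals $\mathsf r(N^{g-1})$. By [6, Theorem 1], a user who knows every $X_j$, $j\in S$, can achieve the rate $\mathrm C^*$ over every field.

**Theorem 1.** *For all $N,K,M$ and $q=p^d$, we have $\mathrm C(q)\le\mathrm C^*$, with equality if $q\ge3$ and $d\ge N-1$. Moreover, if $q>N$, then*

$$\mathrm C(q)\ge\Big(1+\frac{3(N-1)}{\log_2p}\Big)^{-1}\mathrm C^*.$$

*Consequently, $\mathrm C(q)\to\mathrm C^*$ as $q\to\infty$.*

In particular, the two-server capacity is $\mathrm C^*$ over every field other than $\mathbb F_2$. The next theorem shows that a condition on the field is needed in general.

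**Theorem 2.** *Fix any field $\mathbb F_q$.*

*(i) If $K\equiv0$ or $1\pmod{M+1}$, then $\mathrm C(q)=\mathrm C^*$ for all $N\ge2$.*

*(ii) If $K\not\equiv0,1\pmod{M+1}$ and $K>2(M+1)$, then $\mathrm C(q)<\mathrm C^*$ for all $N\ge3Kq^{2K^2}$.*

In case (ii), one combination of $M$ messages is strictly less useful than the messages themselves. The smallest instance is $K=8$, $M=2$. We have not optimized the threshold on $N$, and we do not determine the exact capacity in case (ii). We also leave open the corresponding classification for $M+3\le K\le2M+1$.

**Theorem 3.** *If $M+1\nmid K$, then for every $q$ and every $N\ge2$,*

$$\mathrm C(q)\ge\mathsf r(\Gamma'),\qquad \Gamma'=N^{g-1}\Big(1-\frac{m-\rho}{2m}\big(1-N^{-2}\big)\Big)<N^{g-1}.$$

If $M+1\mid K$, then $\Gamma=N^{g-1}$. Theorems 2(i) and 3 therefore show that (1) is the capacity exactly when $M+1\mid K$. The converse in [4] fails at its Lemma 1, which matches the query distribution for one demand and side information with that for another demand and a single side information. Privacy gives such a match only after averaging over the side information.

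## IV. The PIR-CSI Problem over Large Fields

We begin with a necessary condition used in both converse proofs. We identify $T\subseteq[K]$ with the subspace of vectors supported in $T$. For a subspace $V\subseteq\mathbb F_q^K$, let $X_V=(v\cdot X)_{v\in V}$.

A *profile* is a nonincreasing function $f$ from subspaces to $[0,K]$ that satisfies $f([K])=0$ and is submodular:

$$f(V)+f(V')\ge f(V+V')+f(V\cap V').$$

A *configuration* is a tuple $(W,y,f_1,\dots,f_N)$ in which the $f_n$ are profiles and, for all $n,n'$ and $V$,

$$\sum_lf_l(V)\ge1+f_n(V+P)\quad\text{if }e_W\notin V+\langle y\rangle,\tag{3}$$

$$f_{n'}(V+P)-f_n(V+P)\le\sum_lf_l(0)-1-f_n(P).\tag{4}$$

A probability law on configurations is *admissible* if it is invariant under permutations of $f_1,\dots,f_N$, and $W$ is uniform and independent of $f_1$. Its *cost* is $N\,\mathbb Ef_1(0)$.

**Lemma 1.** *There is an admissible law of cost at most $1/\mathrm C(q)$.*

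*Proof:* Take a protocol, and fix a realization of $W$, $y$ and the queries. Put

$$f_n(V)=H(A_n\mid X_V)/L,\qquad F(V)=H(A_1,\dots,A_N\mid X_V)/L.$$

Each $f_n$ is a profile, because $H(A_n,X_V)$ is submodular in $V$ and $H(X_V)=L\dim V$. If $e_W\notin V+\langle y\rangle$, recoverability gives

$$\sum_lf_l(V)\ge F(V+\langle y\rangle)=1+F(V+P).$$

This implies (3). The left side of (4) is at most $F(V+P)-f_n(V+P)$. As conditioning reduces entropy, this is at most $F(P)-f_n(P)$. The last display with $V=0$ now gives (4).

Order the servers uniformly at random. By privacy, the resulting law is admissible, and its cost is at most $D/L$. The configurations form a compact subset of a finite-dimensional space that does not depend on $\ell$. Weak limits preserve admissibility, and the cost is continuous. It remains to take a limit along protocols whose rates tend to $\mathrm C(q)$. ∎

### A. Converse Proof for Theorem 1

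The upper bound follows from Lemma 1 and the next lemma. We keep track of the slack in the proof, since Theorem 2 rests on the equality case.

**Lemma 2.** *Every admissible law has cost at least $1/\mathrm C^*$.*

*Proof:* For a profile $f$, write $z=1-(N-1)f$. This function is nondecreasing, and $z([K])=1$. Let $\bar z=\mathbb Ez_1(0)$. The cost is $N(1-\bar z)/(N-1)$, so we must prove $\Gamma\bar z\le1/N$. Inequality (3) gives

$$z_n(T\cup W)\ge\sum_lz_l(T)\qquad\text{for }S\subseteq T\subseteq[K]\setminus W.\tag{5}$$

*A random walk.* Draw $f^0$ from the law of $f_1$. At step $j\ge1$, draw a configuration conditionally on $f_1=f^{j-1}$. Denote its $W,S,B,f_2$ by $W_j,S_j,B_j,f^j$. Since $W$ is independent of $f_1$, the index $W_j$ is uniform given the earlier steps. Since $W$ is independent of $f_2$, the Markov property shows that $W_j$ is also uniform given $f^j$ and the later steps.

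Independently, draw $W_0$ uniformly from $[K]$, and draw independent uniform labels $\xi_1,\dots,\xi_K\in(0,1)$. For $j\ge1$, put $\eta_j=\xi_{W_j}$. Define

$$T_0=[K]\setminus W_0,\qquad T_j=\{x\in T_0:\xi_x<\eta_j\},\qquad G_{j,r}=B_{j+1}\cup\dots\cup B_r.$$

Let $E_r$ be the event that $W_j\in T_{j-1}$ and $S_j\subseteq T_j$ for all $1\le j\le r$. For $0\le r\le g-1$, define

$$\omega_r=\mathbf 1_{E_r}\prod_{j=0}^{r-1}\frac{K-(r-j)m}{K-|G_{j,r}|}\ \prod_{j=1}^{r}\eta_j^{|S_j\cap G_{j,r}|}.$$

Every factor in these products lies in $(0,1]$. When $r$ increases by one, each numerator drops by $m$ and each denominator drops by at most $m$, so no factor increases. Thus

$$\omega_0=1,\qquad \omega_1=\mathbf 1_{E_1},\qquad \omega_{r+1}\le\omega_r\mathbf 1\{W_{r+1}\in T_r\}.\tag{6}$$

We claim that

$$\mathbb E[\omega_r\mid f^r]=K^{-r}\binom{\gamma-1}{r}.\tag{7}$$

Fix $W_0$ and the walk. The event $E_r$ requires $W_j\notin G_{j,r}$ for $0\le j<r$. When this holds, $E_r$ says exactly that $\eta_1>\dots>\eta_r$ and that $\xi_x<\eta_j$ for $x\in S_j\setminus G_{j,r}$, $1\le j\le r$. The indices occurring in these conditions are distinct. Hence the mean over $\xi$ of $\mathbf 1_{E_r}$ times the second product is

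$$\int_{1>\eta_1>\dots>\eta_r>0}\prod_j\eta_j^M\,d\eta=\frac1{r!\,m^r}.$$

Now average over $W_0,W_1,\dots,W_{r-1}$, in this order, each time conditioning on $f^r$ and the later steps. The $j$th fraction times $\mathbf 1\{W_j\notin G_{j,r}\}$ has conditional mean $(K-(r-j)m)/K$. Multiplying these values proves (7).

*The recursion.* Let $\Phi_r=K^r(N-1)^r\,\mathbb E[\omega_rz^r(T_r)]$. For $r\le g-2$, put

$$\Delta_r=z^r(T_{r+1}\cup W_{r+1})-z^r(T_{r+1}),\qquad \sigma_r=\Delta_r-\sum_{n=2}^Nz_n(T_{r+1}),$$

where the $z_n$ belong to the configuration of step $r+1$. We have $\Delta_r\ge0$, and (5) gives $\sigma_r\ge0$ on $E_{r+1}$. Adding the elements of $T_r$ in the order of their labels gives

$$\mathbb E\big[\omega_r\big(z^r(T_r)-z^r(0)\big)\big]=K\,\mathbb E\big[\omega_r\mathbf 1\{W_{r+1}\in T_r\}\Delta_r\big].$$

By the symmetry of $f_2,\dots,f_N$,

$$\mathbb E[\omega_{r+1}(\Delta_r-\sigma_r)]=(N-1)\,\mathbb E[\omega_{r+1}z^{r+1}(T_{r+1})].$$

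Combining these identities with (7), we obtain

$$\Phi_r=\binom{\gamma-1}{r}(N-1)^r\bar z+\Phi_{r+1}+K^{r+1}(N-1)^r\varepsilon_r,$$

where, by (6),

$$\varepsilon_r=\mathbb E\big[(\omega_r\mathbf 1\{W_{r+1}\in T_r\}-\omega_{r+1})\Delta_r+\omega_{r+1}\sigma_r\big]\ge0.\tag{8}$$

Monotonicity and (7) give $\Phi_{g-1}\ge\binom{\gamma-1}{g-1}(N-1)^{g-1}\bar z$. Therefore $\Phi_0\ge\Gamma\bar z$. On the other hand, $\Phi_0=\mathbb Ez_1([K]\setminus W)\le1/N$ by (5). ∎

### B. Achievability Proof for Theorem 1

Let $\Theta\subseteq\mathbb F_q$ have $N$ elements, including $0$. Call a map $\phi:\mathbb F_q^\ell\to\mathcal A$ *decodable* if the tuple $(\phi(u+tx))_{t\in\Theta}$ determines $x\in\mathbb F_q^\ell$, whatever the unknown $u\in\mathbb F_q^\ell$. Its *overhead* is $\kappa=(N-1)\log_2|\mathcal A|/L$.

**Lemma 3.** *Let $q>N$. For suitable $\ell$ and $\Theta$, there is a decodable map with $\kappa\le1+3(N-1)/\log_2p$. If $d\ge N-1$, there is one with $\kappa=1$.*

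*Proof:* Write $r=N-1$. Suppose first that $d\ge r$. Take $\ell=r$ and $\phi(x)=\sum_{j=1}^rx_j^{p^{j-1}}\in\mathbb F_q$. Choose the nonzero elements of $\Theta$ linearly independent over $\mathbb F_p$. The map $\phi$ is additive, so it suffices to show that $x=0$ when $\phi(tx)=0$ for all $t\in\Theta$. As a polynomial in $t$, $\phi(tx)$ has degree at most $p^{r-1}$. It vanishes on the $p^r$ elements of the $\mathbb F_p$-span of $\Theta$, so $x=0$.

In general, take $\ell=1$ and $b=\lceil p^{1/r}\rceil$. Let $\Theta$ contain the residues of $0,1,b,\dots,b^{r-1}$ modulo $p$. Expand elements of $\mathbb F_q$ in a basis over $\mathbb F_p$, and let $\phi$ replace each coordinate $c\in\{0,\dots,p-1\}$ by $\lfloor4bc/p\rfloor$.

Suppose $(u,x)$ and $(u',x')$ give the same tuple, and consider one coordinate. Comparing $t=b^j$ with $t=0$ gives $b^j(x-x')\equiv\delta_j\pmod p$ for an integer $\delta_j$ with $|\delta_j|<p/(2b)$. The integers $b\delta_j$ and $\delta_{j+1}$ are congruent and have absolute value less than $p/2$, so they are equal. Thus $|\delta_0|<p/(2b^r)<1$, and $x=x'$. Finally, $\log_2|\mathcal A|\le d(3+r^{-1}\log_2p)$. ∎

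Assume $q>N$. Fix a decodable map $\phi$ and an element $\tau\in\mathbb F_q\setminus\Theta$.

**Large-Field Protocol:**

***Step 1:*** The user draws $\mu$ uniformly from $\mathbb F_q^\times$ and sets $v=y+\mu e_W$. The user also draws a level $k\in\{0,\dots,g-1\}$ with probability $\pi_k=\binom{\gamma-1}{k}(N-1)^k/\Gamma$.

***Step 2:*** If $k\le g-2$, the user draws a uniform vector $a$ of weight $km$ supported outside $B$. If $k=g-1$, the user draws a uniform $(m-\rho)$-subset $O$ of $S$. In that case $a$ equals $-\tau v$ on $O$, vanishes on $B\setminus O$, and has independent uniform nonzero entries outside $B$.

***Step 3:*** The user sends the $N$ vectors $a+tv$, $t\in\Theta$, to the servers in a uniformly random order. We call $a$ the *base query*.

***Step 4:*** A server that receives $u\ne0$ returns $\phi(u\cdot X)$. A server that receives $0$ returns nothing.

**Example 1.** Let $N=2$, $q=3$, $K=8$ and $M=2$. Take $\Theta=\{0,1\}$, $\tau=2$ and $\phi(x)=x$. The level probabilities are $9/29$, $15/29$ and $5/29$. Suppose $W=1$, $Y=X_2+X_3$ and $\mu=1$. At level $2$ with $O=\{3\}$, one possible pair of answers is

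$$X_3+X_4+\dots+X_8\qquad\text{and}\qquad X_1+X_2+2X_3+X_4+\dots+X_8.$$

Their difference is $X_1+Y$. The rate is $29/49$, whereas (1) gives $28/49$.

**Lemma 4.** *The Large-Field Protocol satisfies recoverability and $W$-privacy, and has rate at least $\mathrm C^*/\kappa$.*

*Proof:* Decodability yields $v\cdot X=Y+\mu X_W$, and hence $X_W$. One server is silent with probability $\pi_0=1/\Gamma$. Thus $D\le\kappa L(N-1/\Gamma)/(N-1)$.

For $k<g$, let $\mathcal Q_k$ be the set of vectors of weight $km$, and let $\mathcal Q_g$ be the set of vectors of weight $K$. A query *involves* the indices in its support. Given $W$ and $k$, the law of each query is invariant under nonzero coordinate scalings and under permutations fixing $W$. This gives the following property.

**(U)** Given $W$ and $k$, the base query is uniform on the members of $\mathcal Q_k$ not involving $W$. A uniformly chosen other query is uniform on the members of $\mathcal Q_{k+1}$ involving $W$.

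Let $1\le k\le g-1$. A fraction $k/\gamma$ of $\mathcal Q_k$ involves $W$. Given $W$, a server therefore receives a specified member of $\mathcal Q_k$ with probability

$$\frac{(N-1)\pi_{k-1}}{N|\mathcal Q_k|\,k/\gamma}\qquad\text{or}\qquad\frac{\pi_k}{N|\mathcal Q_k|(1-k/\gamma)},$$

according as it involves $W$ or not. These agree, since $\pi_k/\pi_{k-1}=(N-1)(\gamma-k)/k$. By (U), the probabilities on $\mathcal Q_0$ and $\mathcal Q_g$ do not depend on $W$ either. ∎

If $q\ge3$ and $d\ge N-1$, then $q\ge\max(3,2^{N-1})>N$, so Lemmas 3 and 4 give the rate $\mathrm C^*$. They also give the lower bound in Theorem 1. The limit follows because $p>q^{1/N}$ whenever $d<N-1$.

## V. The PIR-CSI Problem over a Fixed Field

### A. Converse Proof for Theorem 2

The upper bound in part (i) is contained in Theorem 1. For part (ii), assume

$$g\ge3,\qquad 2\le\rho\le m-1,\qquad N\ge3Kq^{2K^2},$$

and suppose that $\mathrm C(q)=\mathrm C^*$. We will attach to each profile the space of combinations on which it depends, and show that one of these spaces cannot exist.

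By Lemmas 1 and 2, some admissible law has cost exactly $1/\mathrm C^*$. In this subsection, all configurations lie in the support of that law, and all profiles occur in such configurations. The support is compact, and the law of $f_1$ given $W$ does not depend on $W$. Hence *for every profile $f$ and every index $W$, some configuration has demand $W$ and $f_1=f$.*

**Lemma 5.** *In every configuration, for all $n$ and all $T\subseteq[K]\setminus W$,*

$$f_n(T\cup W)=f_n(T)\quad\text{if }S\not\subseteq T,\tag{9}$$

$$\sum_lf_l(T)=1+f_n(T\cup W)\quad\text{if }S\subseteq T,\tag{10}$$

$$f_n(T)=f_n(T\setminus S)\quad\text{if }T\cup B\ne[K].\tag{11}$$

*Proof:* These conditions are closed, and the law is symmetric. So it suffices to prove each of them almost surely for one $n$. We use the first configuration of the walk in Lemma 2. Since $g\ge3$, equality in that lemma forces $\varepsilon_0=\varepsilon_1=0$ and $\Phi_0=1/N$. The last equality gives (10) for $T=[K]\setminus W$.

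For any other $T$, the event $\{W_1\in T_0,\ T_1=T\}$ has positive probability given the first configuration. On this event, $\omega_1=\mathbf 1\{S\subseteq T\}$. Thus (8) with $r=0$ gives (9) and (10).

For (11), let $x\in S\cap T$ and $w\notin T\cup B$. Given the first configuration, there is positive probability that $W_0=w$, $W_2=x$, $\eta_1$ is the largest label, and $T_2=T\setminus x$. In that case $\omega_1=1$ and $W_2\in T_1$. Also $\omega_2\le\eta_1<1$, because $x\in S_1\cap B_2$. So (8) forces $\Delta_1=0$, that is, $f_2(T)=f_2(T\setminus x)$. Now remove the elements of $S\cap T$ one at a time. ∎

For a profile $f$ and $T\subseteq[K]$, the subspaces $V\subseteq T$ with $f(V)=f(T)$ are closed under intersection, by submodularity. Call the smallest one the *core* $c_f(T)$, and denote its support by $s_f(T)$. If $T\subseteq T'$, submodularity gives $f(T\cap c_f(T'))=f(T)$, so $c_f(T)\subseteq c_f(T')$.

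Call $T$ *essential* for $f$ if $s_f(T)=T$. Each $s_f(T)$ is essential and has the same core as $T$. Unions of essential sets are essential. We put $i_f(V)=f(0)-f(V)$, and write $c_n,s_n,i_n$ when $f=f_n$.

**Lemma 6.** *Every configuration has the following properties, for all $n$.*

*(a) Let $T$ be essential for $f_n$. If $W\in T$, then $B\subseteq T$. If $W\notin T$, then $T\cap B=\emptyset$ or $T\cup B=[K]$.*

*(b) Let $T\supseteq B$. Put $T^-=T\setminus B$ if $T\ne[K]$, and $T^-=[K]\setminus W$ if $T=[K]$. Then*

$$c_n(T)+P=\sum_lc_l(T^-)+P.$$

*(c) If $e_W\notin V+\langle y\rangle$, then $\sum_li_l(V)\le i_n(V+P)$. Moreover, $f_n(0)=i_n(P)+\sum_li_l([K]\setminus W)$.*

*Proof:* Part (a) follows from (9) and (11). Equations (10) and (11) give

$$\sum_lf_l(T^-)=1+f_n(T)\qquad\text{for all }T\supseteq B.\tag{12}$$

Take $T=B$ and compare with (3) at $V=0$. Since $P\subseteq B$, we get $\sum_lf_l(0)=1+f_n(P)$. Subtracting (3) from this identity gives the first claim of (c). Subtracting (12) with $T=[K]$ gives the second. By (4), the identity also shows that $f_1,\dots,f_N$ agree on all subspaces containing $P$.

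For (b), let $V=\sum_lc_l(T^-)$. Then $f_l(V)=f_l(T^-)$ for all $l$. By (3) and (12), $f_n(V+P)\le f_n(T)$, so $c_n(T)\subseteq V+P$. Conversely, for each $l$,

$$f_l(c_n(T)+P)=f_n(c_n(T)+P)=f_n(T)=f_l(T).$$

Hence $c_l(T^-)\subseteq c_l(T)\subseteq c_n(T)+P$. ∎

When $B\subseteq T\ne[K]$, part (b) has two consequences that we use repeatedly. All the $c_n(T)$ have the same restriction to $[K]\setminus B$, and their restrictions to $S$ lie in $\langle y\rangle$.

Two indices in the support of a subspace $V$ belong to the same *class* if the corresponding coordinate functions on $V$ are proportional. The support of any subspace of $V$ is a union of classes of $V$.

**Lemma 7.** *If $T\ne[K]$, every class of $c_f(T)$ has size divisible by $m$. If also $T$ is essential for $f$, then in any configuration with $f_1=f$ and $W\in T$, the set $B$ lies in one class of $c_f(T)$.*

*Proof:* Fix $T$. We show, for all profiles $f$ and all essential $T'\subseteq T$, that the classes of $c_f(T)$ inside $T'$ have size divisible by $m$. We use induction on $|T'|$, the empty case being trivial.

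Take any configuration with $f_1=f$ and $W\in T'$. By Lemma 6, $B\subseteq T'$, and $T'\setminus B$ is the union of the sets $s_l(T'\setminus B)$. By induction, the $l$th set is a union of classes of $c_l(T)$ whose sizes are divisible by $m$. These classes avoid $B$, so they are also classes of the common restriction of the $c_l(T)$ to $[K]\setminus B$. It follows that $m$ divides $|J\setminus B|$ for every class $J\subseteq T'$ of $c_f(T)$.

The set $S$ lies in one class of $c_f(T)$. So the class of $W$ has size $0$ or $1$ modulo $m$. As $W\in T'$ was arbitrary, this holds for every class inside $T'$. If $W$ were outside the class of $S$, that class would have size $-1$ modulo $m$, which is impossible because $m\ge3$. Hence $B$ lies in one class, and all the sizes are divisible by $m$. ∎

In particular, every essential set other than $[K]$ has size divisible by $m$, and so has at most $(g-1)m$ elements.

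**Lemma 8.** *Every profile $f$ has an essential set $T_f\ne[K]$ such that $c_f(T)\subseteq c_f(T_f)$ for all $T\ne[K]$.*

*Proof:* It suffices to show that two essential sets $T,T'\ne[K]$ cannot have union $[K]$. Suppose otherwise, and choose a counterexample $(f,T,T')$ with $|T|$ minimal. Since $m\nmid K$, the two sets intersect. Take a configuration with $f_1=f$ and $W\in T\cap T'$. Then $B\subseteq T\cap T'$, and $T\setminus B$ is the union of the sets $J_l=s_l(T\setminus B)$.

Let $l$ be the least index with $T'\cup J_1\cup\dots\cup J_l=[K]$. Put $T''=T'\cup J_1\cup\dots\cup J_{l-1}$, so that $T''\ne[K]$. By Lemma 6(b), $s_n(T'')\setminus B$ does not depend on $n$. By monotonicity of cores, it contains $T'\setminus B$ and $J_1,\dots,J_{l-1}$. Lemma 6(a) now shows that $s_l(T'')$ is $T''$ or $T''\setminus B$.

In the first case, $(f_l,J_l,T'')$ is a smaller counterexample. In the second, $[K]\setminus B=J_l\cup(T''\setminus B)$ is essential for $f_l$, although $m\nmid K-m$. ∎

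**Lemma 9.** *Suppose $T\ne[K]$ and $U=c_f(T)$ has dimension at least $g-1$. Then $U$ is spanned by $g-1$ vectors of weight $m$ with disjoint supports, and $c_f([K])=U$.*

*Proof:* By Lemma 7, $U$ has at most $g-1$ classes. Its dimension is at most its number of classes. So $U=\langle v_1,\dots,v_{g-1}\rangle$, where the supports $J_1,\dots,J_{g-1}$ are disjoint and have size $m$. We may assume $T=\bigcup_kJ_k$. Put $R=[K]\setminus T$ and $U_1=\langle v_2,\dots,v_{g-1}\rangle$.

Take a configuration with $f_1=f$ and $W\in J_1$. Lemma 7 gives $B=J_1$. Lemma 6(b) gives $v_1\in P$ and $c_l(T)+P=U_1+P$ for every $l$. By Lemma 6(a), each $l$ falls into one of two cases.

1. $s_l(T)=T$. Then $T_{f_l}=T$ by size, and $c_l(T_{f_l})\subseteq U_1+P$.
2. $s_l(T)=T\setminus B$. Then $U_1=c_l(T)\subseteq c_l(T_{f_l})$. By Lemma 7, the sets $J_2,\dots,J_{g-1}$ are classes of $c_l(T_{f_l})$. There is at most one further class, which has size $m$ and lies in $J_1\cup R$.

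In both cases, every vector of $c_l([K]\setminus W)$ is a multiple of $v_k$ on $J_k$ for each $k\ne1$. By Lemma 6(b), the same is true of $c_f([K])$. As $g\ge3$, we can repeat the argument with $J_2$ in place of $J_1$. Hence every vector of $c_f([K])$ is also a multiple of $v_1$ on $J_1$.

Return to the configuration with $W\in J_1$. Since $c_l([K]\setminus W)\subseteq c_f([K])+P$, its restriction to $S$ lies in $\langle y\rangle$. Suppose its support $Z$ meets $R$. Then $l$ is in case 2, and $Z\cap(J_1\cup R)$ is the further class, of size $m$. Since $|R|<m$ and $W\notin Z$, the set $Z$ meets $S$, and therefore contains $S$. By Lemma 6(a), it also contains $R$. But $|S\cup R|=m-1+\rho>m$, a contradiction.

Thus every $c_l([K]\setminus W)$ is supported in $T$. By Lemma 6(b), so is $c_f([K])$, and hence $c_f([K])=U$. ∎

Call a subspace *covering* if every index lies in the support of one of its vectors of weight at most $m$. We need the following fact:

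$$\text{a covering subspace, restricted to any }K-1\text{ coordinates, has dimension at least }g.\tag{13}$$

Indeed, a maximal independent family of the restricted low-weight vectors still covers all $K-1>(g-1)m$ coordinates.

The next lemma is the only place where we use that $N$ is large compared with the field.

**Lemma 10.** *There is a covering subspace $V$ with the following property. For each $W\in[K]$, there are a vector $y$ of weight $M$ with $y_W=0$, and a space $U$ spanned by $g-1$ vectors of weight $m$ with disjoint supports, such that*

$$V|_{[K]\setminus W}=U+\langle y\rangle,\qquad W\in R\subseteq B,\quad\text{where }R=[K]\setminus\operatorname{supp}U.$$

*Proof:* Let $\nu\le q^{K^2}$ be the number of subspaces of $\mathbb F_q^K$, and let $h=\mathbb Ef_1(0)>0$.

Let $V$ be non-covering, and let $w$ be an uncovered index. In every configuration with demand $w$, we have $e_w\notin V+\langle y\rangle$. Each $f_l$ is independent of $W$, so Lemma 6(c) gives

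$$N\,\mathbb Ei_1(V)\le\mathbb E[i_1(V+P)\mid W=w]\le h.\tag{14}$$

Now let $\dim V\le g-2$. By (13), both $V$ and every $V+P$ are non-covering. Bound $i_1(V+P)$ by the sum of $i_1$ over all non-covering subspaces, and apply (14). For every $w$, this gives the first bound below, and the second then follows from (14):

$$\mathbb E[i_1(V+P)\mid W=w]\le\frac{\nu h}N,\qquad \mathbb Ei_1(V)\le\frac{\nu h}{N^2}.\tag{15}$$

Call a configuration *bad* if $\dim c_l([K]\setminus W)\le g-2$ for all $l$. In a bad configuration, Lemma 6(c) gives

$$f_1(0)\le i_1(P)+\sum_l\ \sum_{\dim V\le g-2}i_l(V).$$

Let $\beta_w(f)$ be the probability of a bad configuration given $W=w$ and $f_1=f$. By (15),

$$\mathbb E[f_1(0)\beta_w(f_1)]\le2\nu^2h/N.$$

Let $\beta_0(f)$ be the indicator that $c_f([K])$ is non-covering. Since $f(0)=i_f(c_f([K]))$, inequality (14) gives $\mathbb E[f_1(0)\beta_0(f_1)]\le\nu h/N$. Therefore

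$$\mathbb E\Big[f_1(0)\sum_{w=0}^K\beta_w(f_1)\Big]\le\frac{(2K+1)\nu^2}{N}\,h<h.$$

So $\sum_w\beta_w(f_1)<1$ with positive probability. Hence there is a profile $f$ such that $V=c_f([K])$ is covering and, for every $W$, some configuration with demand $W$ and $f_1=f$ is not bad.

In that configuration, Lemma 9 applies to $U=c_l([K]\setminus W)$ for some $l$, and gives $c_l([K])=U$. Lemma 6(b) gives $V+P=U+P$. Thus $V|_{[K]\setminus W}\subseteq U+\langle y\rangle$, and equality holds by (13). The support of $U$ omits $W$, and it meets $B$ because $gm>K$. Lemma 6(a) gives $R\subseteq B$. ∎

The following lemma supplies the contradiction and completes the proof of Theorem 2(ii).

**Lemma 11.** *No covering subspace has the property in Lemma 10.*

*Proof:* Suppose $V$ has it. Fix $W$, with its $y$, $R$ and $U=\langle v_1,\dots,v_{g-1}\rangle$. Put $J_k=\operatorname{supp}v_k$ and $o_k=|S\cap J_k|$. Then $\sum_ko_k=m-\rho$, so every $J_k\setminus S$ is nonempty. Order the vectors so that $o_1$ is largest. In particular, $o_1\ge1$.

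Choose $W'\in J_2\setminus S$, and a vector $u\in V$ of weight at most $m$ with $u_{W'}\ne0$. Outside $W$, we have $u=\lambda y+\sum_k\alpha_kv_k$ with $\alpha_2\ne0$. If $\lambda\ne0$, counting nonzero entries on $R\setminus W$, $J_2$ and $J_1$ shows that $u$ has weight at least

$$(\rho-1)+(m-o_2)+\min(o_1,m-o_1)\ge m+\rho-1>m.$$

Here we used $o_2\le o_1$ and $o_1+o_2\le m$. So $\lambda=0$, and the weight bound forces $u=\alpha_2v_2$. Thus $v_2\in V$.

Let $y',U',R'$ be the data for $W'$, and choose $x\in R'\setminus W'$. Then $y'_x\ne0$, while $U'$ vanishes at $x$. The restriction of $v_2$ to $[K]\setminus W'$ has weight $m-1$, so it lies in $U'+\langle y'\rangle$ but not in $U'$. It is therefore nonzero at $x$, which means $x\in J_2$.

Consider $V_x=\{v\in V:v_x=0\}$. Its restriction to $[K]\setminus W'$ lies in $U'$. So at most $g-1$ of its classes meet $[K]\setminus W'$.

Its restriction to $[K]\setminus W$ has a basis consisting of the $v_k$, $k\ne2$, and $y+\alpha v_2$ for some $\alpha$. Choose one index in each $J_k\setminus S$ with $k\ne2$, one in $R\setminus W$, and one in $J_1\cap S$. At these $g$ indices, the nonvanishing basis vectors are, respectively, only $v_k$; only $y+\alpha v_2$; and exactly $v_1$ and $y+\alpha v_2$. The indices therefore lie in $g$ different classes of $V_x$. None of them is $W'$, a contradiction. ∎

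### B. Achievability Proof for Theorem 2

Let $\rho\in\{1,m\}$ and $\ell=N-1$. A *labeled vector* is a pair $(u,t)$ with $u\in\mathbb F_q^K$ and $t\in[N-1]$. It is a *block* if $u$ has weight $m$. A query is a set of labeled vectors. Its answer is the sum, over its members $(u,t)$, of the $t$th symbol of $u\cdot X$. The empty query receives no answer.

**Fixed-Field Protocol:**

***Step 1:*** The user draws $v=y+\mu e_W$ and a level $k$ as in the Large-Field Protocol.

***Step 2:*** If $k\le g-2$ or $\rho=m$, the user draws a uniform set $\mathcal B$ of $k$ blocks with disjoint supports outside $B$. The base query is $\mathcal B$, and the other queries are $\mathcal B\cup\{(v,t)\}$, $t\in[N-1]$.

***Step 3:*** If $k=g-1$ and $\rho=1$, the user instead takes one of two branches.

- With probability $1/K$, the user draws a uniform set $\mathcal B$ of $g-1$ blocks whose supports partition $[K]\setminus W$. The base query is $\mathcal B$, and the other queries are $\mathcal B\cup\{(\mu e_W,t)\}$, $t\in[N-1]$.
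- Otherwise, the user draws a uniform labeled vector $(u,t')$ of weight $1$ outside $B$. The user also draws a uniform set $\mathcal B$ of $g-2$ blocks whose supports partition $[K]\setminus(B\cup\operatorname{supp}u)$. The base query is $\mathcal B\cup\{(y+u,t')\}$, and the other queries are $\mathcal B\cup\{(u,t'),(v,t)\}$, $t\in[N-1]$.

***Step 4:*** The user sends the queries in a uniformly random order.

**Lemma 12.** *Over every field, the Fixed-Field Protocol satisfies recoverability and $W$-privacy, and achieves the rate $\mathrm C^*$.*

*Proof:* The $t$th answer minus the base answer is $\mu X_{W,t}+Y_t$, $\mu X_{W,t}$, or $\mu X_{W,t}+Y_t-Y_{t'}$. In each case the user obtains $X_{W,t}$. One answer is empty with probability $1/\Gamma$, which gives the rate.

For $k<g$, let $\mathcal Q_k$ consist of the sets of $k$ blocks with disjoint supports. Let $\mathcal Q_g$ consist of the sets of $g-1$ such blocks together with a labeled vector whose support is the remaining $\rho$ indices. Given $W$, the support and the nonzero entries of $y$ are uniform. So property (U) holds in Step 2.

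In Step 3, the base query in either branch is uniform on the members of $\mathcal Q_{g-1}$ not involving $W$. In the first branch, a random other query is uniform on the members of $\mathcal Q_g$ whose singleton is $W$. In the second branch, it is uniform on the rest of $\mathcal Q_g$. The former make up a fraction $1/K$ of $\mathcal Q_g$, so (U) holds again. The privacy calculation in Lemma 4 now applies unchanged. ∎

### C. Achievability Proof for Theorem 3

Let $\ell=2(N-1)$, and view each message as a vector in $\mathbb F_{q^2}^{N-1}$. Define $\phi_0=0$ and $\phi_t(x)=x_t$ for $t\in[N-1]$. Define $\phi_N(x)=\sum_t\alpha_tx_t$, where the $\alpha_t\in\mathbb F_{q^2}^\times$ satisfy $\sum_t\alpha_t\ne1$. Any $N-1$ of $\phi_1,\dots,\phi_N$ are linearly independent, and so are the differences $\phi_t-\phi_N$, $t\in[N-1]$. Labels now range over $[N]$, and $(u,t)$ contributes $\phi_t(u\cdot X)$ to the answer. As before, $v=y+\mu e_W$, and the queries are sent in a uniformly random order.

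*Case of $g=2$:* The user draws $t_0$ uniformly from $[N]$, and takes one of three branches with probabilities proportional to

$$w_1=1,\qquad w_2=\frac{(N-1)\rho}m,\qquad w_3=\frac{(N-1)^2(m-\rho)}{2mN}.$$

1. The queries are $\emptyset$ and $\{(v,t)\}$, $t\in[N]\setminus t_0$.
2. The user draws a uniform block $b$ whose support contains $[K]\setminus B$ and omits $W$. The queries are $\{b\}$ and $\{b,(v,t)\}$, $t\in[N]\setminus t_0$.
3. The user draws a uniform block $b$ whose support contains $[K]\setminus B$ and $W$. The queries are $\{b,(v,t)\}$, $t\in[N]$.

In each branch, the differences between the answers determine $v\cdot X$.

Given $W$, the one-block queries of branches 1 and 2 are uniform on those that involve and omit $W$, respectively. Their probabilities are in the ratio $(N-1)w_1:w_2=m:\rho$, which is the ratio of the sizes of these two families.

A two-block query has supports covering $[K]$. In branches 2 and 3, it is uniform on those with $W$ in exactly one support and in both supports, respectively. The probabilities are in the ratio $(N-1)w_2:Nw_3=2\rho:(m-\rho)$, which is again the ratio of the sizes.

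Thus the law of each query does not depend on $W$. The expected number of empty answers is $1/(w_1+w_2+w_3)=1/\Gamma'$, so the rate is at least $\mathsf r(\Gamma')$.

*Case of $g\ge3$:* We extend the protocol for $K-m$ messages, which decodes from differences of answers. A new query consists of a vector $u$ of weight $m$, a label $t\in\{0,\dots,N-1\}$, and an old query $a$ on the indices outside $\operatorname{supp}u$. Its answer is $\phi_t(u\cdot X)$ plus the answer to $a$. Nothing is sent if $t=0$ and the answer to $a$ is empty.

With probability $m/K$, the user sets $u=v$ and gives the $N$ queries the $N$ different labels. All of them contain the same $a$, drawn from the law of a single old query. Otherwise, the user draws a uniform $u$ supported outside $B$ and a uniform label $t$, both common to all queries, and runs the old protocol on the remaining indices. In both cases, differences of answers again determine $X_W$.

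Given $W$, the vector $u$ is uniform among all vectors of weight $m$. Given $W$ and $u$, a server sees a uniform label and an independent query with the old law. In the second case this holds because $y$ is still uniform on the remaining indices. Hence the protocol is private.

For every $(W,y)$, the expected number of empty answers is $1/N$ times its old value. By induction on $g$, it equals $1/\Gamma'$, and the rate is at least $\mathsf r(\Gamma')$. ∎
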